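# Feedback Cost Sharing Can Be Arbitrarily Worse than No Cooperation under Carbon Sink Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carbon sink trading pays farmers for sequestration, and a retailer may add a subsidy for their abatement costs. Meng, Cheng, Pu and Li modelled this as a differential game and found numerically that Stackelberg cost sharing ranks between decentralized and centralized decision-making. We show that this ranking does not extend to all parameters, even up to a constant factor. Our examples have patient players, a sink revenue near the stability limit, a retailer whose own effort has little effect, and zero initial emission reduction.

When the subsidy ratio has no sign restriction, as in their solution, every regular (piecewise smooth) feedback Stackelberg equilibrium of our example gives each player an arbitrarily small fraction of the decentralized profit. This covers nonlinear equilibria, and also an affine equilibrium along whose path the retailer always pays over 10% of the farmer's cost. When negative ratios are forbidden, we construct an equilibrium whose total profit is still an arbitrarily small fraction of the decentralized one.

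Finally, suppose that the retailer only subsidizes and exerts no effort. Even the best regular feedback equilibrium can then earn an arbitrarily small fraction of the centralized profit. Commitment to a subsidy schedule secures the sharp fraction 8/9 at every sink price below the stability limit.

**Keywords:** carbon sink trading · cost sharing · differential game · price of stability

## 1 Introduction

Emission reduction in an agricultural supply chain is paid for mostly on the farm, while the retailer collects much of the benefit. Two instruments address this mismatch. A carbon sink market rewards the farmer for sequestration, and a cost-sharing contract lets the retailer pay part of her abatement cost.

Meng et al. [1] combine the two instruments in a differential game. In their experiment the centralized model performs best, the Stackelberg cost-sharing model comes second, and the decentralized model comes last. They accordingly recommend cost sharing as a first step toward cooperation. One would like to strengthen this observation to a guarantee, for instance that cost sharing never does much harm, or that some equilibrium recovers a fixed share of the centralized profit.

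The difficulty is that sink revenue is proportional to the *product* of current effort and accumulated emission reduction. Efforts at different dates therefore become complements. A retailer who resets the subsidy at each instant ignores its effect on earlier effort, and a farmer who expects the subsidy to shrink as she progresses has a reason to progress less.

We prove that the resulting loss is unbounded. Let $\varepsilon$ be the ratio of the discount rate to the decay rate. In the examples below the state starts at zero, the sink revenue is near the stability limit, and the retailer's own effort is weak. Equilibria are regular in the sense of Assumption 3.

- With a sign-unrestricted ratio, all feedback Stackelberg equilibria obey an explicit ceiling on the long-run emission reduction level (Proposition 2). All of them can give both players only an $O(\varepsilon)$ fraction of their decentralized profits (Proposition 3).
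- With nonnegative ratios, some equilibrium can earn an $O(\varepsilon)$ fraction of the decentralized total. Without retailer effort, all equilibria of that example earn an $O(\varepsilon)$ fraction of the centralized total (Proposition 4).
- Without retailer effort, commitment restores the ranking of [1], in weak form, at every sink price below the stability limit. It also gives the sharp guarantee 8/9 (Proposition 5).

### 1.1 Related work

Cost sharing is usually found to help. Jørgensen et al. [3] showed in a goodwill model that a cooperative advertising program raises both players' payoffs. Bensoussan et al. [4] proved a verification theorem for feedback Stackelberg–Nash equilibria and applied it to such programs. Cheng et al. [2] studied differential games in a low-carbon automotive supply chain. The closest work is [1], whose model we use.

On inefficiency, Başar and Zhu [5] introduced the price of anarchy for differential games and bounded it for Nash equilibria of scalar linear-quadratic games. Chiang [6] compared open-loop, feedback and myopic pricing in a distribution channel. Li et al. [7] showed in a two-period model that cost learning aggravates double marginalization.

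It is also known that a policy can fail for lack of commitment. Examples are Buchanan's Samaritan's dilemma [8], the disadvantageous tariffs of Maskin and Newbery [9], and the ineffective investment subsidies of Karp and Perloff [10]. Our mechanism belongs to this family. The idea of bounding the steady states of nonlinear feedback equilibria through a stability condition is due to Tsutsui and Mino [11]. Discontinuous Markov strategies were used by Dockner and Sorger [12].

To our knowledge, no earlier work shows that feedback cost sharing can lose an unbounded factor against no cooperation, or proves such a loss simultaneously for affine and nonlinear equilibria.

### 1.2 Organization

Section 2 sets out the game and the equilibrium concept. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Description and Assumptions

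### 2.1 Description of the problem

In [1], a farmer and a retailer choose efforts $E_f,E_r\ge0$. The emission reduction level follows $\dot H=\mu_fE_f+\mu_rE_r-\delta H$. Supply is $k_1H$ and demand is $k_2H$. If the retailer pays a share $x$ of the farmer's cost, the two profit flows are

$$p_fk_1H+p_c(1+\omega E_f)k_1H-\tfrac12(1-x)\lambda_fE_f^2,\qquad p_rk_2H-\tfrac12\lambda_rE_r^2-\tfrac12x\lambda_fE_f^2 .$$

Here $p_c$ is the sink price, and profits are discounted at rate $\rho>0$. Put $u=\mu_fE_f$ and $v=\mu_rE_r$, and multiply both flows by $\mu_f^2/\lambda_f$. With the notation of Table 1, the game becomes

$$\dot H=g:=u+v-\delta H, \tag{1}$$

$$\pi_f=aH+kuH-\frac{1-x}{2}u^2,\qquad \pi_r=bH-\frac{v^2}{2\beta}-\frac x2u^2. \tag{2}$$

Every positive quadruple $(a,b,k,\beta)$ arises from positive original parameters. The case $\beta=0$ means $v\equiv0$.

**Table 1.** Major notations

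| Notation | Explanation |
|---|---|
| $a=\mu_f^2(p_f+p_c)k_1/\lambda_f>0$ | Farmer's margin |
| $b=\mu_f^2p_rk_2/\lambda_f>0$ | Retailer's margin |
| $k=\mu_fp_c\omega k_1/\lambda_f\ge0$ | Strength of the sink revenue |
| $\beta=\lambda_f\mu_r^2/(\lambda_r\mu_f^2)\ge0$ | Relative effectiveness of retailer effort |
| $m=\rho+\delta,\quad \sigma=\rho+2\delta$ | Abbreviations |
| $\gamma=m\delta-k\sigma$ | Distance from the stability limit |
| $V_f,\ V_r,\ W=V_f+V_r$ | Value functions |
| $P=V_f'+kH,\quad R=V_r'$ | Marginal values of the farmer's effort |

### 2.2 Problem assumptions

**Assumption 1.** The initial level is $H(0)=0$, and $\gamma>3\beta m\delta$. In particular $k<\delta$ and $\beta<1/3$. For $\beta=0$ the condition is just $\gamma>0$.

**Assumption 2.** The ratio $x$ lies in a set $X$. The decentralized model has $X=\{0\}$. The *unrestricted* Stackelberg model has $X=(-\infty,1)$, and the *restricted* one has $X=[0,1)$.

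At each instant the retailer moves first, and the farmer responds with $u=P^+/(1-x)$. The Hamilton–Jacobi–Bellman (HJB) equations are

$$\rho V_f=\max_{u\ge0}\{\pi_f+V_f'g\},\qquad \rho V_r=\max_{x\in X,\ v\ge0}\{\pi_r+V_r'g\}\big|_{u=P^+/(1-x)} . \tag{3}$$

Thus $v=\beta R^+$. Where $P>0$ we have $xu=u-P$, and the retailer's optimal choice gives

$$u=R+P/2\ \ \text{(unrestricted)},\qquad u=\max\{P,R+P/2\}\ \ \text{(restricted)}. \tag{4}$$

The first formula says $x=(2R-P)/(2R+P)$, which is the ratio used in [1]. For $P>0$, equations (3) read

$$\begin{aligned}\rho V_f&=aH+\tfrac12Pu+(P-kH)(v-\delta H),\\ \rho V_r&=bH-\tfrac12(u-P)u+\tfrac12\beta(R^+)^2+R(u-\delta H).\end{aligned} \tag{5}$$

**Assumption 3.** An *equilibrium* always means a regular feedback equilibrium. It consists of strategies $x,u,v$ and continuous functions $V_f,V_r\ge0$ on $[0,\infty)$ with the following properties.

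1. Outside finitely many jump points, the strategies are continuous, the values are $C^1$, and (3) holds with the strategies attaining the maxima.
2. At a jump point, the strategies and the derivatives $V_i'$ have one-sided limits, and the strategies equal their right limits. The two limits of $g$ are nonzero and have the same sign.
3. From every state, the strategies generate a path along which $e^{-\rho t}V_i(H(t))\to0$.

Nonnegative values are natural, since either player can secure a nonnegative flow by doing nothing. We do not assume that strategies are affine or that paths converge.

These conditions exclude profitable deviations. Along any absolutely continuous path produced by a deviation of player $i$, (3) gives $\frac{d}{dt}(e^{-\rho t}V_i)\le-e^{-\rho t}\pi_i$ almost everywhere. At a jump point this follows from the right limit of (3), because $\dot H=0$ almost everywhere on a level set. Since $V_i\ge0$, the deviation earns at most $V_i$ over every horizon. The equilibrium path earns exactly $V_i$.

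## 3 Analysis for Differential Game Equilibrium

As in [1], the superscripts GD, GS and GC denote the decentralized, Stackelberg and centralized models. A superscripted $H$ is the long-run level. A superscripted value without an argument is evaluated at $H=0$. All coefficients are derived afresh from the HJB equations.

### 3.1 Decentralized and centralized decision-making models

Let $\nu\in(0,\delta]$ solve $\nu(\nu+\rho)=\gamma$, and put $n=\nu+\rho$ and $c=\delta-\nu$. Following [1], our decentralized benchmark is the affine equilibrium with constant retailer effort.

**Proposition 1.** *The decentralized model has the equilibrium*

$$v=\frac{\beta b}{n},\qquad u=cH+\frac{a+(c-k)v}{n}.$$

*This equilibrium and the centralized optimum both have finite profits and converge to finite steady states. Moreover,*

$$H^{GD}\ge\frac a\gamma,\qquad \rho V_f^{GD}\ge\frac{a^2}{2n^2},\qquad \rho V_r^{GD}\ge\frac{ab}{n^2},\qquad \rho W^{GC}\ge\frac{(a+b)^2}{2n^2},$$

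*with equality throughout when $\beta=0$.*

### 3.2 Stackelberg game model: a ceiling for all equilibria

Define

$$\bar H=\frac{a+(1+\beta)\,bm/\delta}{\gamma-3\beta m\delta+\rho\delta/2}. \tag{6}$$

**Proposition 2.** *Suppose that $\beta=0$ or $\gamma\le\delta^2/2$.*

*(a) Every equilibrium of the unrestricted model has $H^{GS}\le\bar H$.*

*(b) If $\beta=0$, every equilibrium of the restricted model has $H^{GS}\le\max\{\bar H,a/\gamma\}$.*

*In both cases $\rho W^{GS}\le(a+b)H^{GS}$.*

The important term in (6) is $\rho\delta/2$. Take $\beta=0$ and strengthen the sink revenue so that $\gamma\downarrow0$. The decentralized level $a/\gamma$ diverges, but $\bar H$ stays bounded. This happens at every fixed discount rate. For patient players it also produces a gap in discounted profits.

**Proposition 3.** *Let $\delta=1$, $\rho=\varepsilon$, $a=1$, $b=10$ and $0\le\beta\le\varepsilon^2/2$, and choose $k$ so that $\gamma=2\varepsilon^2$. For all sufficiently small $\varepsilon>0$, the unrestricted model has the following properties.*

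*(a) It has a stable affine equilibrium with positive efforts and with $0.1<x<0.6$ along the entire path.*

*(b) Every equilibrium satisfies, with absolute implied constants,*

$$\frac{H^{GS}}{H^{GD}}=O(\varepsilon),\qquad \frac{V_f^{GS}}{V_f^{GD}}=O(\varepsilon),\qquad \frac{V_r^{GS}}{V_r^{GD}}=O(\varepsilon).$$

Hence no choice among regular equilibria can rescue the ranking.

### 3.3 Stackelberg game model with nonnegative subsidies

In Proposition 3(a), the ratio becomes negative at high levels that the path never visits. One might suspect that this threat causes the entire loss. The next result shows that an unbounded loss remains possible without it.

**Proposition 4.** *Let $\delta=1$, $\rho=a=\varepsilon$, $b=1/6$ and $0\le\beta\le\varepsilon^3$, and choose $k$ so that $\gamma=30\varepsilon^2$. For all sufficiently small $\varepsilon>0$, the restricted model has the following properties.*

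*(a) It has an equilibrium with two jump points in which $x>0$ exactly on $[3/2,6)$, and*

$$H^{GS}\le180\,\varepsilon\,H^{GD},\qquad W^{GS}\le180\,\varepsilon\,W^{GD}.$$

*(b) If $\beta=0$, every equilibrium satisfies $W^{GS}\le216\,\varepsilon\,W^{GC}$.*

Part (a) describes a subsidy trap. The farmer stays near $H=5$ to keep a subsidy of about 4%, although without the program she would reach at least $1/(30\varepsilon)$. Given her behavior, the retailer prefers to keep paying. Part (b) says that the price of stability, which compares the optimum with the best equilibrium, is unbounded.

### 3.4 Stackelberg game model with commitment

Now let the retailer announce a measurable schedule $x(t)\in[0,1)$ at time zero. The farmer chooses $u\ge0$ in $L^2(e^{-\rho t}dt)$. A schedule is admissible if she has a best response. We mark this open-loop model by OL.

**Proposition 5.** *Let $\beta=0$ and $\gamma>0$. Put $\tilde a=\max\{a,b+a/2\}$ and $q(t)=(\delta-ce^{-\nu t})/\gamma$. The schedule*

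$$x(t)=\frac{\tilde a-a}{m\,\tilde a\,q(t)}$$

*is optimal for the retailer, and the farmer's unique response is $u=\tilde aq$. Both players earn at least their decentralized profits, $H^{OL}=\tilde a/\gamma\ge H^{GD}$, and*

$$\frac{W^{OL}}{W^{GC}}=1-\left(\frac{\min\{a/2,b\}}{a+b}\right)^2\ge\frac89 .$$

*Equality holds exactly when $a=2b$.*

For $k=0$ this schedule is constant. It is then also a feedback equilibrium of the restricted model, with $P=a/m$ and $R=b/m$. In the example of Proposition 4(b), by contrast, it beats every regular feedback equilibrium by a factor of order at least $1/\varepsilon$. The unbounded price of stability thus requires both the sink revenue and the lack of commitment.

## 4 Numerical Illustration and Analysis

Take $\delta=1$, $\rho=0.05$, $a=1$, $b=5$ and $\beta=0$, and vary $k$ through $\omega$. Writing $k=2\sigma\zeta(1-\zeta)^2$, the affine unrestricted equilibrium has slopes $u'=\sigma\zeta$ and $P'=2\sigma\zeta(1-\zeta)$. Its intercepts solve the linear system (13) of Appendix C. Table 2 evaluates these formulas.

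**Table 2.** Impact of the sink revenue

| $\zeta$ | $k$ | $H^{GD}$ | $H^{GS}$ | Long-run $x$ | $V_f^{GS}/V_f^{GD}$ | $V_r^{GS}/V_r^{GD}$ | $W^{GS}/W^{GC}$ |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 0.95 | 5.24 | 0.82 | 5.50 | 3.03 | 0.993 |
| 0.10 | 0.332 | 2.71 | 9.41 | 0.36 | 7.53 | 2.24 | 0.832 |
| 0.18 | 0.496 | 30.6 | 17.9 | 0.11 | 2.48 | 0.55 | 0.221 |
| 0.19 | 0.511 | 446 | 19.7 | 0.08 | 0.42 | 0.09 | 0.036 |

The first two rows agree with the ranking in [1]. In the third row the retailer loses from cost sharing, and in the fourth both players lose. For the fourth row, Proposition 2 shows that no unrestricted equilibrium reaches $H=230$. Commitment earns 0.993 of the centralized profit in every row.

The experiment in [1] has $k=0.18$, $\beta\approx0.28$ and $\rho=0.7$. It lies outside Assumption 1, and our results do not contradict it.

## 5 Conclusion

We examined how far the ranking of cooperation models under carbon sink trading can be turned into a guarantee. For patient players, strong sink revenue and weak retailer effort, the findings are as follows.

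- With a sign-unrestricted ratio, all regular feedback equilibria can be arbitrarily worse than decentralization for both players.
- With nonnegative ratios, some equilibrium can still be arbitrarily worse in total profit.
- Without retailer effort, commitment to a subsidy schedule guarantees 8/9 of the centralized profit, while even the best regular feedback equilibrium has no constant guarantee.

We have not determined whether $\varepsilon$ is the exact order for the best equilibrium. Strong retailer effort, history-dependent strategies, and equilibria that come to rest at a discontinuity are also left open.

## References

1. Meng, T., Cheng, Y., Pu, X., Li, R.: Equilibrium strategies of carbon emission reduction in agricultural product supply chain under carbon sink trading. arXiv:2407.05099 (2024)
2. Cheng, Y., Yao, Z., Wang, X.: Differential game analysis for cooperation models in automotive supply chain under low-carbon emission reduction policies. arXiv:2306.07211 (2023)
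3. Jørgensen, S., Taboubi, S., Zaccour, G.: Cooperative advertising in a marketing channel. J. Optim. Theory Appl. 110 (2001)
4. Bensoussan, A., Chen, S., Chutani, A., Sethi, S.P., Siu, C.C., Yam, S.C.P.: Feedback Stackelberg–Nash equilibria in mixed leadership games with an application to cooperative advertising. SIAM J. Control Optim. 57 (2019)
5. Başar, T., Zhu, Q.: Prices of anarchy, information, and cooperation in differential games. Dyn. Games Appl. 1 (2011)
6. Chiang, W.K.: Supply chain dynamics and channel efficiency in durable product pricing and distribution. Manuf. Serv. Oper. Manag. 14 (2012)
7. Li, T., Sethi, S.P., He, X.: Dynamic pricing, production, and channel coordination with stochastic learning. Prod. Oper. Manag. 24 (2015)
8. Buchanan, J.M.: The Samaritan's dilemma. In: Phelps, E.S. (ed.) Altruism, Morality, and Economic Theory. Russell Sage (1975)
9. Maskin, E., Newbery, D.: Disadvantageous oil tariffs and dynamic consistency. Am. Econ. Rev. 80 (1990)
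10. Karp, L.S., Perloff, J.M.: Why industrial policies fail: limited commitment. Int. Econ. Rev. 36 (1995)
11. Tsutsui, S., Mino, K.: Nonlinear strategies in dynamic duopolistic competition with sticky prices. J. Econ. Theory 52 (1990)
12. Dockner, E.J., Sorger, G.: Existence and properties of equilibria for a dynamic game on productive assets. J. Econ. Theory 71 (1996)

## Appendix A: Proof of Proposition 1

The definition of $\nu$ gives $c(\sigma-c)=k\sigma$, so $c-k=c^2/\sigma\ge0$. Insert $u=P=cH+u_0$ and a constant $R$ into (5). The quadratic terms agree. The linear terms give $nR=b$ and $nu_0=a+(c-k)v$. The constant terms give

$$\rho V_f(0)=\tfrac12u_0^2+u_0v,\qquad \rho V_r(0)=Ru_0+\tfrac12\beta R^2 .$$

Both values are nonnegative on $[0,\infty)$, and the drift is $u_0+v-\nu H$. This proves the decentralized claims.

For $W'\ge0$ the centralized HJB equation is

$$\rho W=(a+b)H+\tfrac12(W'+kH)^2+\tfrac12\beta W'^2-\delta HW'.$$

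With $W'=AH+B$, the coefficient $A$ must be a root of $(A+k)^2+\beta A^2-\sigma A$. This polynomial is nonnegative at $0$. At $(\delta-k)/(1+\beta)$ it equals $(\beta k^2-\gamma)/(1+\beta)<0$. Hence it has a root $A\ge0$ with $\nu_C:=\delta-k-(1+\beta)A>0$.

The remaining terms give $B=(a+b)/(\rho+\nu_C)$ and $\rho W(0)=(1+\beta)B^2/2$. The drift has slope $-\nu_C$, and the verification argument of Section 2.2 shows optimality. For $\beta=0$ we get $\nu_C=\nu$. For $\beta>0$ the planner can still choose $v=0$, which gives the stated lower bound. ∎

## Appendix B: Proof of Proposition 2

The state equation is scalar and autonomous, and the path starts at zero. The path is therefore nondecreasing, with a limit $H^*\le\infty$, and $g\ge0$ on $[0,H^*)$.

**Step 1: a bound on profit.** Put $y=u+v=\dot H+\delta H$. Then

$$kuH-\frac{u^2}2-\frac{v^2}{2\beta}\le kyH-\frac{y^2}2+\frac\beta2(y-kH)^2\le kyH-\frac{y^2}2+\beta\dot H^2+\beta\delta^2H^2 .$$

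Let $\gamma_1=\gamma-2\beta\delta^2$. Assumption 1 gives $\gamma_1>\rho\beta\delta$. Expanding $y$ and using $\beta<1/2$, we obtain

$$e^{-\rho t}(\pi_f+\pi_r)\le-\frac{\delta-k}2\frac{d}{dt}\big(e^{-\rho t}H^2\big)+e^{-\rho t}\Big[(a+b)H-\frac{\gamma_1}2H^2\Big]. \tag{7}$$

Integrating from $H(0)=0$ gives $\rho W(0)\le(a+b)H^*$.

**Step 2: the path is bounded.** Suppose $H^*=\infty$. The bracket in (7) is decreasing for large $H$. Integrating along a tail of the path therefore gives

$$W(H)\le\tfrac12(\delta-k-\gamma_1/\rho)H^2+(a+b)H/\rho\quad\text{for all large }H. \tag{8}$$

Consider case (a). Where $P>0$, we have $R<u$, so $v\le\beta u$ and $u\ge(1-\beta)\delta H$. Thus

$$W'=u+P/2-kH\ge(\delta-k-\beta\delta)H.$$

Where $P\le0$, we have $u=0$ and $v\ge\delta H$. For large $H$, the sum of the HJB equations then gives

$$W'g=\rho W-(a+b)H+v^2/(2\beta)\ge v^2 .$$

Since $0\le g\le v$, it follows that $W'\ge\delta H$. These bounds on $W'$ contradict (8), because $\gamma_1/\rho>\beta\delta$.

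In case (b), the farmer can follow her decentralized plan and receive a nonnegative subsidy. Hence $W(H)\ge V_f^{GD}(H)\ge(\delta-k-\nu)H^2/2$. This contradicts (8), because $\nu<\gamma/\rho$.

So $H^*$ is finite. By Assumption 3 it is not a jump point, and $g(H^*)=0$. We may assume $H^*>0$. Steps 3–5 prove (a). In them, all quantities are evaluated at $H=H^*$.

**Step 3: small values of $P$.** At the steady state,

$$0\le\rho V_r=bH-v^2/(2\beta)-xu^2/2 .$$

If $P\le0$, then $v=\delta H$, so $\beta>0$ and $H\le2\beta b/\delta^2$. If $P>0$, then $\delta H/(1+\beta)\le u\le\delta H$ and $xu\le2bH/u$. Therefore

$$P=u-xu\ge(1-\beta)\delta H-2(1+\beta)b/\delta. \tag{9}$$

In both cases, $P\le2\beta\delta H$ implies $\beta>0$ and

$$H\le\frac{2(1+\beta)b}{(1-3\beta)\delta^2}\le\bar H .$$

The last inequality holds because $\gamma\le\delta^2/2$ makes the denominator of (6) at most $m\delta(1-6\beta)/2$. From now on assume $P>2\beta\delta H$.

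**Step 4: approaching the steady state.** Take $H_j\uparrow H^*$. Let $\Delta$ denote the value at $H^*$ minus the value at $H_j$, and put $N_j=\Delta H+|\Delta u|+|\Delta R|$. Along a subsequence,

$$(\Delta H,\Delta u,\Delta R,\Delta v)/N_j\to(h,\hat u,\hat R,\hat v)\ne0 .$$

Here $h\ge0$ and $\hat v=\vartheta\hat R$ for some $\vartheta\in[0,\beta]$, with $\vartheta=0$ if $R<0$. Since $g(H_j)\ge0=g(H^*)$, the number $s=\hat u+\hat v$ satisfies $s\le\delta h$.

At the points $H_j$ and $H^*$, the HJB equations and (4) give

$$\rho V_r=bH+\tfrac12u^2+\tfrac12\beta(R^+)^2-\delta HR,$$

$$\rho W=(a+b)H+kuH-\tfrac12u^2-\frac{v^2}{2\beta}+W'g .$$

Take differences, divide by $N_j$ and pass to the limit. No second derivative is needed, because $\Delta(W'g)=W'(H_j)\Delta g$. Using $u+v=\delta H$ and $W'=u+P/2-kH$, we find

$$u(\hat u-\hat R)=(mR-b)h, \tag{10}$$

$$\big[\gamma H+mP/2-(m-k)v-a-b\big]h=\tfrac12Ps+(P/2-kH)\hat v . \tag{11}$$

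Put $\tau=(mR-b)/u$ and $\eta=\vartheta/(1+\vartheta)$. By (10), $\hat v=\eta(s-\tau h)$. After this substitution, the coefficient of $s$ on the right of (11) is $P/2+\eta(P/2-kH)$. It is positive because $P>2\beta\delta H$.

If $h=0$, then (11) gives $s=0$, and hence $\hat v=\hat u=\hat R=0$. This is impossible, so $h>0$. Dividing (11) by $h$ and using $s\le\delta h$ gives

$$\gamma H+\rho P/2\le a+b+(m-k)v+\eta(\delta-\tau)(P/2-kH).$$

**Step 5: the error terms.** We have $(m-k)v\le\beta m\delta H$. If $\eta>0$, then $0\le R<u$, which gives $|P/2-kH|\le\delta H$ and $|\delta-\tau|\le m+b/u$. Since $\eta\le\beta/(1+\beta)$ and $\delta H/u\le1+\beta$, the last term above is at most $\beta m\delta H+\beta b$. Hence

$$\gamma H+\rho P/2\le a+(1+\beta)b+2\beta m\delta H .$$

Substituting (9) and using $\rho/2\le m$ yields $H\le\bar H$.

**Step 6: case (b).** Now $\beta=0$ and $u(H^*)=\delta H^*>0$, so $P>0$ near $H^*$. Suppose $x(H_j)>0$ along some sequence $H_j\uparrow H^*$. Then $u=R+P/2$ at these points and, by continuity, at $H^*$. Steps 3–5 apply unchanged.

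Otherwise $x=0$ on a left neighborhood of $H^*$. There $u=P$, and (5) becomes

$$\tfrac12g^2=\rho\big[V_f-\tfrac12(\delta-k)H^2\big]-aH+\tfrac12\gamma H^2 .$$

The right side is $C^1$, nonnegative to the left of $H^*$, and zero at $H^*$. Its derivative at $H^*$ is $\rho g-a+\gamma H^*=\gamma H^*-a$, which must therefore be nonpositive. Thus $H^*\le a/\gamma$. ∎

## Appendix C: Proof of Proposition 3

For small $\varepsilon$, Assumption 1 holds and $\gamma\le1/2$.

**(a)** Seek $P=P_1H+P_0$, $R=R_1H+R_0$ and $u=u_1H+u_0$ with positive coefficients, where $R_i=u_i-P_i/2$. The quadratic terms of (5) give

$$\sigma(P_1-k)=P_1u_1+2\beta R_1(P_1-k),\qquad \sigma R_1=u_1^2+\beta R_1^2 . \tag{12}$$

The linear terms give

$$\begin{aligned}mP_0&=a+\tfrac12(P_1u_0+u_1P_0)+\beta\big[(P_1-k)R_0+R_1P_0\big],\\ mR_0&=b+u_1u_0+\beta R_1R_0 .\end{aligned} \tag{13}$$

The constant terms define $V_f(0)$ and $V_r(0)$, both of which are positive.

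At $\varepsilon=\beta=0$ we have $m=1$, $\sigma=2$ and $k=1/2$. System (12) becomes

$$P_1(2-u_1)=1,\qquad 2u_1-P_1-u_1^2=0 .$$

With $\varphi=(\sqrt5-1)/2$, it has the solution $P_1=\varphi$, $u_1=\varphi^2$. The Jacobian determinant there is $2-\varphi\neq0$. System (13) then has the unique solution

$$u_0=\frac{b+\varphi a}{1-3\varphi^2/2}=24.86\ldots,\qquad P_0=2\varphi a+\varphi^2u_0=10.73\ldots$$

In particular $R_0,R_1>0$, $P_1>k$ and $u_1<1$. The ratio $x=1-P/u$ is monotone in $H$. It equals $0.568\ldots$ at $H=0$ and $0.115\ldots$ at the steady state $u_0/(1-u_1)$.

By the implicit function theorem, this solution and all these strict inequalities persist for small $\varepsilon$ and $\beta$. The values are then positive on $[0,\infty)$ and every path converges, so Assumption 3 holds.

**(b)** For small $\varepsilon$, Proposition 2 gives $H^{GS}\le23/\varepsilon$ and $0\le\rho V_i^{GS}\le253/\varepsilon$. Since $n=2\varepsilon$, Proposition 1 gives

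$$H^{GD}\ge\frac1{2\varepsilon^2},\qquad \rho V_f^{GD}\ge\frac1{8\varepsilon^2},\qquad \rho V_r^{GD}\ge\frac5{2\varepsilon^2}.$$

The three ratios follow. ∎

## Appendix D: Proof of Proposition 4

**(a)** Introduce

$$w_f=\rho\big[V_f-\tfrac12(1-k)H^2\big],\qquad w_r=\rho V_r,\qquad z=\sqrt{2w_f-2aH+\gamma H^2}.$$

For $P>0$ and $R\ge0$, equations (5) are equivalent to

$$\begin{aligned}z^2&=H^2+P(u-2H)+2\beta R(P-kH),\\ w_r&=bH-\tfrac12(u-P)u+\tfrac12\beta R^2+R(u-H).\end{aligned} \tag{14}$$

The definitions of $P$ and $R$ become

$$w_f'=\varepsilon(P-H),\qquad w_r'=\varepsilon R . \tag{15}$$

We solve these equations from $w_f(0)=1/2$ and $w_r(0)=1/3$, keeping $w_f$ and $w_r$ continuous. On $[3/2,6)$ we set $u=R+P/2$, and (4) requires $R\ge P/2$. Elsewhere we set $u=P$, and (4) requires $R\le P/2$.

**Step 1: the interval $[0,6]$ at $\varepsilon=\beta=0$.** Here $w_f$ and $w_r$ are constant, and $z=1$.

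On $[0,3/2]$ take $u=P=H+1$ and $R=1/3-H/6$. Then $g=1$ and $0<R<P/2$. The Jacobian of (14) in $(P,R)$ is triangular and nonsingular.

On $[3/2,6]$ write $u=H+g$ and $R=u-P/2$. Equations (14) become

$$P(H-g)=H^2-1,\qquad HP=\tfrac23-\tfrac13H+H^2-g^2 .$$

Eliminating $P$ gives

$$F(H,g):=\big(\tfrac23-\tfrac13H+H^2-g^2\big)(H-g)-H(H^2-1)=0 .$$

This is a monic cubic in $g$, with

$$F(H,-1)=\tfrac13(H+1)(2H-1)>0,\qquad F(H,1)=-\tfrac13(H-1)(4H+1)<0 .$$

It therefore has three distinct real roots, exactly one of which lies in $(-1,1)$. Choose that root. It is simple, so the Jacobian of (14) is again nonsingular.

Since $F(H,0)=H(5-H)/3$, this root has the sign of $5-H$, and $g'(5)<0$. Moreover $P>0$ and $u-P=(1-g^2)/(H-g)>0$. Hence $R>P/2$ and $0<x<1$, with $x(5)=1/25$.

**Step 2: the interval $[0,6]$ for small $\varepsilon$.** Near each of these two compact arcs, the implicit function theorem expresses $(P,R)$ smoothly in terms of $(H,w_f,w_r,\varepsilon,\beta)$. Thus (15) is a regular differential equation whose right side is $O(\varepsilon)$.

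Its solution exists on $[0,6]$, and $(P,R,g)$ converges in $C^1$ on each piece to the solution of Step 1. All strict inequalities persist. The drift has a single zero $H^*=5+o(1)$, and is positive before it and negative after it.

**Step 3: the interval $[6,\infty)$.** Consider the region

$$\max\{1/2,\varepsilon H\}\le z\le H/4,\qquad 0\le w_r\le bH . \tag{16}$$

These inequalities hold strictly at $H=6$. Put $u=P=H-zY$, $R=HZ/z$ and $\xi=\beta H^2/z^3$. In the region (16) we have $\xi\le2\varepsilon$, and (14) becomes

$$Y^2+2\xi Z\Big(1-k-\frac zHY\Big)=1,\qquad Z\Big(Y-\frac{\xi z}{2H}Z\Big)=b-\frac{w_r}H .$$

At $\xi=0$ this system has the nonsingular solution $Y=1$, $Z=b-w_r/H$. The parameters $k$, $z/H$ and $w_r/H$ range over a compact set. Hence there is a smooth solution that satisfies, uniformly in (16) as $\varepsilon\to0$,

$$Y=1+o(1),\qquad R=(1+o(1))\frac{bH-w_r}{z},\qquad g=-(1+o(1))\,z .$$

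It follows that $0\le R\le(1+o(1))H/3$ and $P/2\ge(1-o(1))\,3H/8$. So $R<P/2$ and $g<0$, as required.

It remains to show that the solution of (15) never reaches the boundary of (16). We have

$$(z^2)'=60\varepsilon^2H-2\varepsilon zY-2\varepsilon .$$

- This gives $z^2\le z(6)^2+30\varepsilon^2H^2<H^2/16$.
- Where $z\le3/2$, we have $(z^2)'\ge60\varepsilon^2H-6\varepsilon$. The negative part of this function has integral $3/10$ over $[0,\infty)$. Thus $z^2\ge z(6)^2-3/10>1/4$.
- At a first point with $z=\varepsilon H\ge1/2$, we would have $(z^2)'\ge52\varepsilon^2H>(\varepsilon^2H^2)'$, which is impossible.
- The function $w_r$ is nondecreasing, so it stays positive. At a first point with $w_r=bH$, we would have $w_r'=0<b$, which is also impossible.

The solution therefore exists for all $H\ge6$.

**Step 4: conclusion.** Both values are positive on $[0,6]$. Beyond 6 they are nondecreasing, since $R\ge0$ and $V_f'=P-kH>0$ (recall that $k\to1/2$). The drift is positive on both sides of $3/2$ and negative on both sides of 6, and every path converges to $H^*$. Thus Assumption 3 holds.

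We have $H^{GS}<6$ and $\rho W^{GS}=5/6$. Since $n=6\varepsilon$, Proposition 1 gives $H^{GD}\ge1/(30\varepsilon)$ and $\rho W^{GD}\ge1/(216\varepsilon)$. This proves (a).

**(b)** For small $\varepsilon$, both $\bar H$ and $a/\gamma$ are at most $1/(2\varepsilon)$. Propositions 1 and 2 give

$$\frac{W^{GS}}{W^{GC}}\le\frac{(a+b)/(2\varepsilon)}{(a+b)^2/(72\varepsilon^2)}\le216\,\varepsilon .\qquad∎$$

*Remark.* The construction does not depend on excluding sliding motions at the jumps. Such a motion mixes a left drift $g_-\ge0$ and a right drift $g_+\le0$ with weights $\alpha$ and $1-\alpha$, where $\alpha g_-+(1-\alpha)g_+=0$. By (3), its flow is at most $\rho V_i-\alpha g_-(V'_{i,-}-V'_{i,+})$. By Steps 1–3, $V_f'$ jumps downward at both points and $V_r'$ jumps downward at 6, so sliding gains nothing in these cases. At $3/2$, the retailer's flow is at most $1/4<\rho V_r$.

## Appendix E: Proof of Proposition 5

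Work in $L^2(e^{-\rho t}dt)$ with inner product $\langle\cdot,\cdot\rangle$, and define

$$(Ku)(t)=k\int_0^te^{-\delta(t-s)}u(s)\,ds+k\int_t^\infty e^{-m(s-t)}u(s)\,ds .$$

This operator is bounded and self-adjoint, and its kernel is nonnegative. Since $H(0)=0$,

$$\ell(u):=\int_0^\infty e^{-\rho t}H\,dt=\langle1/m,u\rangle,\qquad \int_0^\infty e^{-\rho t}kuH\,dt=\tfrac12\langle u,Ku\rangle .$$

The farmer's profit and the total profit are therefore

$$J_f=a\,\ell(u)-\tfrac12\langle u,(1-x-K)u\rangle,\qquad J=(a+b)\,\ell(u)-\tfrac12\langle u,(1-K)u\rangle .$$

Direct integration, using $k\sigma=c(m+\nu)$, gives $(1-K)q=1/m$ and $L:=\ell(q)=1/(\rho n^2)$. Also $q\ge1/n\ge1/m$, so the proposed schedule takes values in $[0,1)$.

We now apply Schur's test. Integrating the inequality

$$2w(s)w(t)\le w(t)^2\frac{q(s)}{q(t)}+w(s)^2\frac{q(t)}{q(s)}$$

against the kernel gives $\langle w,Kw\rangle\le\langle w,(Kq/q)w\rangle$. Equivalently,

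$$\langle w,(1-K)w\rangle\ge\langle w,w/(mq)\rangle .$$

For the proposed schedule, it follows that $\langle w,(1-x-K)w\rangle\ge(a/\tilde a)\langle w,w/(mq)\rangle$. Hence $J_f$ is strictly concave. Since $(1-x-K)\tilde aq=a/m$, its unique maximizer is $\tilde aq$.

Next take any admissible schedule and any best response $u$, and write $\ell(u)=\theta L$. Optimality against rescalings of $u$ gives $J_f=a\theta L/2$. The farmer can earn at least $a^2L/2$ by playing $aq$, so $\theta\ge a$. The Cauchy–Schwarz inequality for the positive form $1-K$ gives $\langle u,(1-K)u\rangle\ge\theta^2L$, with equality only for $u=\theta q$. The retailer's profit thus satisfies

$$J-J_f\le\big[(b+a/2)\theta-\theta^2/2\big]L .$$

Over $\theta\ge a$, the right side is maximized exactly at $\theta=\tilde a$, and the proposed schedule attains this maximum. The decentralized outcome is $u=aq$, so neither player is worse off. The long-run level is $\tilde a\,q(\infty)/\delta=\tilde a/\gamma$.

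Finally,

$$W^{OL}=\big[(a+b)\tilde a-\tilde a^2/2\big]L,\qquad W^{GC}=(a+b)^2L/2 .$$

The stated ratio follows from $a+b-\tilde a=\min\{a/2,b\}$. This minimum is at most $(a+b)/3$, with equality exactly when $a=2b$. ∎
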